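\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\lE}{\mathsf e}
\newcommand{\lx}{\mathsf x}

\title{Duality method for unitarily invariant non-Hermitian matrices\\ with a source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grela's duality reduces averaged products of characteristic polynomials of a complex Ginibre matrix with an external source to an integral of fixed dimension. We extend it to all noise with finite moments whose law is invariant under unitary conjugation. For laws determined by their moments, this invariance is also necessary. We then study $X_0+\Gamma UBU^\dagger$, where $U$ is Haar unitary and the deterministic matrices $X_0,\Gamma^{\pm1},B$ are bounded and convergent in $*$-moments. None of them has to be normal. At every bulk point satisfying two explicit algebraic non-degeneracy conditions, we find the microscopic asymptotics of these products and prove that all local eigenvalue correlations converge to those of the Ginibre ensemble.
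\end{abstract}

\section{Introduction}

Many exact results on random matrices come from an exchange of roles: an average over $N\times N$ matrices becomes an integral whose dimension does not depend on $N$. For non-Hermitian matrices with a source, the basic identity of this kind was derived by Grela \cite{Grela} from a heat equation. If $G$ and $Y$ are complex Ginibre matrices of sizes $N$ and $k$ with the same entry variance, and $Z=\diag(z_1,\dots,z_k)$, then
\begin{equation}\label{grela}
\E\prod_{i=1}^k|\det(z_i-X_0-G)|^2=\E\det\begin{pmatrix}Z\otimes1-1\otimes X_0&-Y^\dagger\otimes1\\ Y\otimes1&Z^\dagger\otimes1-1\otimes X_0^\dagger\end{pmatrix}.
\end{equation}

The source-free averages go back to Akemann and Vernizzi \cite{AV}. Liu and Zhang \cite{LZ} extended \eqref{grela} to real, complex and quaternion Gaussian matrices with separable covariance. Non-Gaussian formulas exist for Haar unitaries and their truncations \cite{FK,SS} and for bi-unitarily invariant weights \cite{KKG}; see the review \cite{For}. For a single determinant, averaging over unitary conjugations gives the finite free convolution \cite{MSS}.

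We assume only that the noise $R$ has the same law as $URU^\dagger$ for every unitary $U$. This class contains the standard models $X_0+UBU^\dagger$ and $\Gamma UBU^\dagger$ for free sums and products. The Brown measures of their limits can be computed by subordination \cite{BSS}, and their spectral boundaries have been studied in the physics literature \cite{BP}. Local laws are available for bi-unitarily invariant noise \cite{BES,HZ}. Ginibre bulk statistics are known for matrices with independent entries or with a Gaussian component \cite{MO}. We are not aware of a published result at the scale of the eigenvalue spacing for general free sums or products. Theorem~\ref{eig} gives one at the regular bulk points defined in Sec.~3.

Several ingredients are borrowed. Lemma~\ref{cft} is a form of Zirnbauer's colour--flavour transformation \cite{Zir}. We pass from determinants to eigenvalues by the partial Schur decomposition, as Maltsev and Osman do \cite{MO}. The use of geodesic convexity is modelled on the theory of Brascamp--Lieb constants \cite{SVY}. Our main contribution is global control of the resulting integrals for non-normal data, together with a positivity argument that fixes their normalization.

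Sec.~2 proves the duality. Sec.~3 introduces the matrix model and relates its saddle point to free probability. Sec.~4 treats three examples: the Ginibre formula \eqref{grela}, bulk asymptotics of characteristic polynomials, and bulk eigenvalue correlations.

\section{Duality method}

Identity factors in tensor products are omitted. For $g\in U(2m)$, let $g_1=(g_{11},g_{12})$ and $g_2=(g_{21},g_{22})$ be its upper and lower $m$ rows. With $dg$ the Haar probability measure, put
\[
d_{N,m}^{-1}=\int_{U(2m)}|\det g_{11}|^{2N}\,dg .
\]

\begin{theorem}\label{dual}
Let $R$ be a random $N\times N$ matrix with finite moments whose law is invariant under unitary conjugation. Let $m=2k$ and $\mathbf R=\diag(1_k\otimes R,1_k\otimes R^\dagger)$. For every $mN\times mN$ matrix $\mathbf A$,
\begin{equation}\label{duality}
\E\det(\mathbf A-\mathbf R)=\int_{U(2m)}\det(g_{11}\mathbf A+g_{12})\,W(g)\,dg,
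\qquad W(g)=d_{N,m}\frac{\E\det(g_{21}\mathbf R+g_{22})}{(\det g)^N}.
\end{equation}
Conversely, suppose that the law of $R$ is determined by its moments, and that for each $k$ the first equality holds for all $\mathbf A$ with some integrable weight $W$. Then the law of $R$ is invariant under unitary conjugation.
\end{theorem}

A block diagonal $\mathbf A$ gives products of characteristic polynomials, each with its own source. For eigenvalues we shall need a conditional version, which we prove first.

\begin{lemma}\label{cft}
Let $F,F'$ be $N\times r$ isometries, $0\le r<N$, and let $U$ be Haar unitary conditioned on $UF'=F$. For any $2mN\times mN$ matrices $\cA,\cB$,
\begin{equation}\label{cond}
\E\frac{\det(\cA,\,U\cB)}{(\det U)^m}=d_{N-r,m}\int\frac{\det D(g)}{(\det g)^N}\,dg,
\qquad D(g)=\begin{pmatrix}g_1\cA&g_1FF'^\dagger\cB\\ g_2F'F^\dagger\cA&g_2\cB\end{pmatrix}.
\end{equation}
\end{lemma}

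\begin{proof}
After multiplying $\cA$ and $\cB$ by elements of $SU(N)$, we may assume that $F=F'$ consists of the first $r$ coordinate vectors. Then $U=1_r\oplus U_1$, with $U_1$ Haar in $U(M)$ and $M=N-r$. Let $\mathcal W=\C^{2m}\otimes\C^M$, and write $\bigwedge Y$ for the exterior product of the rows of $Y$. Define two vectors of $\Lambda^{2mM}(\mathcal W\oplus\mathcal W)$ by
\[
\omega=\E\,(\det U_1)^{-m}\bigwedge(1,U_1),\qquad
\omega'=\int(\det g)^{-M}\bigwedge\diag(g_1,g_2)\,dg .
\]
Both lie in $\Lambda^{mM}\mathcal W\otimes\Lambda^{mM}\mathcal W$; for $\omega$, average over the phase of $U_1$. Both are invariant under $SU(M)\times SU(M)$ and under the diagonal action of $SU(2m)$.

Skew Howe duality \cite{Howe} states that $\Lambda\mathcal W=\bigoplus_\lambda V_\lambda^{GL(2m)}\otimes V_{\lambda'}^{GL(M)}$. Hence the $SU(M)$-invariants of degree $mM$ form a single irreducible representation of $SU(2m)$. By Schur's lemma, $\omega$ and $\omega'$ are proportional. Pair them with the columns of $\diag\big(\binom10,\binom01\big)$. The results are $1$ and $d_{M,m}^{-1}$, because $\det g_{22}=\det g\,\overline{\det g_{11}}$. Thus $\omega=d_{M,m}\omega'$.

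The rows of $(\cA,U\cB)$ that belong to the last $M$ coordinates have the form $(1,U_1)\diag(\cA_\perp,\cB_\perp)$. By Laplace expansion, the identity just proved replaces them by $\diag(g_1\cA_\perp,g_2\cB_\perp)$. Multiply the other $2mr$ rows by $g$, compensate by $(\det g)^{-r}$, and reorder. This gives \eqref{cond} up to a constant sign. The choice $\cA=\binom10$, $\cB=\binom01$ shows that the sign is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
For $\cA=\binom{\mathbf A}1$ and $\cB=\binom{\mathbf R}1$, the ratio on the left of \eqref{cond} is $\det(\mathbf A-U\mathbf RU^\dagger)$. Take $r=0$ and average over $R$.

For the converse, the integral in \eqref{duality} is unchanged by $\mathbf A\mapsto U^\dagger\mathbf AU$. So $R$ and $URU^\dagger$ give the same left side. The span of the polynomials $R\mapsto\det(A-R)$ contains all minors of $R$, including $1$ and the entries. Taking $\mathbf A$ block diagonal and $k$ arbitrary shows that $R$ and $URU^\dagger$ have the same mixed moments.
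\end{proof}

\subsection{Comments and summary}

Formula \eqref{duality} separates the source from the noise. The noise enters linearly, and only through the source-free polynomial $\E\det(Y\otimes1-\mathbf R)$ in an $m\times m$ matrix $Y$. No evolution equation is required. The large $N$ analysis has four stages:
\begin{enumerate}
\item shift and rescale the noise so that the saddle points lie on $U(4k)$;
\item bound the integrand globally by its Hilbert--Schmidt norm;
\item condition on an invariant subspace, using \eqref{cond}, to reach eigenvalue correlations;
\item determine the remaining constant from the positivity of variances.
\end{enumerate}

\section{Relation to standard matrix models}

From now on
\[
X=X_0+\Gamma UBU^\dagger,\qquad E=\Gamma^{-1},\qquad A_z=E(z-X_0),
\]
with $U$ Haar in $U(N)$. Thus $z-X=\Gamma(A_z-UBU^\dagger)$.

\medskip\noindent\textbf{Standing assumption.} The deterministic matrices $X_0,\Gamma,E,B$ are bounded in norm uniformly in $N$. The pair $(X_0,E)$ and the matrix $B$ converge in $*$-moments to elements $(\lx_0,\lE)$ and $\lb$ of a von Neumann algebra with a faithful tracial state.
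\medskip

We write $\av\cdot$ both for $N^{-1}\Tr$ and for the limiting trace, and set $\la_z=\lE(z-\lx_0)$. For a $2\times2$ matrix $H$ let
\[
H[A]=\binom A1^{\dagger}H\binom A1=H_{11}A^\dagger A+H_{12}A^\dagger+H_{21}A+H_{22}.
\]
On pairs of positive definite $2\times2$ matrices define
\begin{equation}\label{action}
\mathcal L_z(K_1,K_2)=\av{\log K_1[\la_z]}+\av{\log K_2[\lb]}-\log\det(K_1+K_2)-\av{\log\lE^\dagger\lE}.
\end{equation}
This function is invariant under a common rescaling of $K_1$ and $K_2$.

We call $z_0$ a \emph{bulk point} if $\mathcal L_{z_0}$ has a critical point. Writing $\la=\la_{z_0}$, we call it \emph{regular} if in addition:
\begin{itemize}
\item[(R1)] no nonzero $H$ satisfies $H[\la]=H[\lb]=0$;
\item[(R2)] no nonzero polynomial $p$ of degree at most two satisfies $p(\lb)=0$ and $p(\la)\in\C\lE$.
\end{itemize}
Condition (R1) fails exactly when $\la$ and $\lb$ are normal with spectra on one common line or circle, as in the Hermitian problem. Both conditions hold for all $z_0,\lx_0,\lE$ if $\lb$ satisfies no quadratic equation and is not an affine image of a self-adjoint or unitary element.

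\paragraph{Normalization.} For $s>0$ and $t\in\C$, the substitution $(B,\Gamma,X_0)\mapsto(sB+t,\Gamma/s,X_0-t\Gamma/s)$ preserves $X$ and sends $A_z$ to $sA_z+t$. It preserves \eqref{action} after a triangular congruence of $K_1,K_2$. We may therefore assume $K_1+K_2=1$ at the critical point. The critical point equations then read
\begin{equation}\label{crit}
\av{H[\la]K_1[\la]^{-1}}=\Tr H=\av{H[\lb]K_2[\lb]^{-1}}\qquad\text{for all }H .
\end{equation}
In particular $\Tr K_1=\Tr K_2=1$. If $H[\lb]=0$ and $H[\la]$ is scalar, \eqref{crit} forces that scalar to vanish. So (R1) implies
\begin{equation}\label{R1}
H[\lb]=0,\quad H[\la]\in\C1\quad\Longrightarrow\quad H=0 .
\end{equation}
For Hermitian $H$, completing the square shows that $\bar H[A^\dagger]$ and $H[A]$ have the same spectral distribution. Hence (R1) and \eqref{crit} also hold for $(\la^\dagger,\lb^\dagger,\bar K_1,\bar K_2)$.

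\begin{lemma}\label{hess}
At a regular bulk point, the Hessian of $\mathcal L_{z_0}$ is non-degenerate modulo the common rescaling.
\end{lemma}

\begin{proof}
On the four-dimensional space of directions $(H,-H)$ it is negative definite, by (R1) and strict concavity of $\av{\log(\cdot)}$.

Let $(A,K)$ be $(\la,K_1)$ or $(\lb,K_2)$. Then $V=K^{1/2}\binom A1K[A]^{-1/2}$ is an isometry. For Hermitian $u$ put $V_u=K^{1/2}uK^{-1/2}V$. By \eqref{crit}, $\av{V_u^\dagger V_u}=\Tr Ku^2$ and
\begin{equation}\label{uexp}
\av{\log(e^{-u/2}Ke^{-u/2})[A]}=\av{\log K[A]}-\Tr Ku+\tfrac12\big\langle V_u^\dagger V_u-(\re V^\dagger V_u)^2\big\rangle+O(\|u\|^3).
\end{equation}
The quadratic term is at least $\frac12\av{V_u^\dagger(1-VV^\dagger)V_u}$. This vanishes only if $u$ preserves the range of $\binom A1$, that is, if $p_u(A)=0$, where
\begin{equation}\label{pu}
p_u(s)=u_{11}s+u_{12}-s(u_{21}s+u_{22}).
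\end{equation}
The polynomial $p_u$ is zero only for scalar $u$. Add \eqref{uexp} for the two choices of $(A,K)$. The linear terms cancel against $-\log\det e^{-u}$. By (R2), the Hessian is positive definite on the three-dimensional space given by traceless $u$. The quotient has dimension seven, so the lemma follows.
\end{proof}

By the implicit function theorem, the critical point persists for $z$ near $z_0$. It also persists for large $N$ when the limits in \eqref{action} are replaced by the matrices. Denote the critical values by $L(z)$ and $L_N(z)$. Then $L_N\to L$ near $z_0$ with all derivatives, and regular bulk points form an open set. Put
\[
\sigma=\partial_z\partial_{\bar z}L(z_0),\qquad\lambda=\partial_z^2L(z_0).
\]

The next statement connects these definitions with the usual ones. It is not used in Sec.~4. Take $\lb$ to be $*$-free from $(\lx_0,\lE)$, and let $G_a(\omega)$ be the entrywise trace of $\big(\omega-\left(\begin{smallmatrix}0&a\\a^\dagger&0\end{smallmatrix}\right)\big)^{-1}$.

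\begin{proposition}\label{free}
(i) Let $\la_z$ and $\lb$ be non-scalar. Suppose that, along some sequence $\varepsilon\downarrow0$, $G_{\la_z-\lb}(i\varepsilon)$ is bounded and $\varepsilon\av{(|\la_z-\lb|^2+\varepsilon^2)^{-1}}$ stays away from zero. Then $z$ is a bulk point.

(ii) Near a regular bulk point, $L(z)=\av{\log|z-\lx_0-\lE^{-1}\lb|^2}$. Thus $\sigma/\pi$ is the density at $z_0$ of the Brown measure of $\lx_0+\lE^{-1}\lb$.
\end{proposition}

\begin{proof}
Write $K_j[A]=t_j\eta_j^{-1}(|A-w_j|^2+\eta_j^2)$ with $t_j,\eta_j>0$. The ratio $t=t_1/t_2$ enters \eqref{action} through $-\log(t+t^{-1}+\text{const})$, so $t=1$ at a critical point. Apart from the last term of \eqref{action}, what remains is the case $\varepsilon=0$ of
\begin{equation}\label{Leps}
\av{\log(|\la_z-w_1|^2+\eta_1^2)}+\av{\log(|\lb-w_2|^2+\eta_2^2)}-\log\big(|w_1-w_2|^2+(\eta_1+\eta_2-\varepsilon)^2\big).
\end{equation}
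With $\omega_1=\left(\begin{smallmatrix}i\eta_1&w_1\\\bar w_1&i\eta_1\end{smallmatrix}\right)$ and $\omega_2=\left(\begin{smallmatrix}i\eta_2&-w_2\\-\bar w_2&i\eta_2\end{smallmatrix}\right)$, its critical point equations are
\[
G_{\la_z}(\omega_1)=G_{-\lb}(\omega_2)=(\omega_1+\omega_2-i\varepsilon)^{-1}.
\]
By the subordination theorem \cite{BMS}, for $\varepsilon>0$ these have a unique solution with $\im\omega_j>0$. It is analytic in $\varepsilon$, and the common value is $G=G_{\la_z-\lb}(i\varepsilon)$. The solution is the limit of a fixed point iteration, which preserves the displayed form of $\omega_j$.

In (i), $G$ and $G^{-1}$ are bounded. Hence $\omega_1,\omega_2$ are bounded, and $\eta_1+\eta_2-\varepsilon=\im G^{-1}$ is bounded below. Take a limit point, with $\eta_1>0$, say. Since $\la_z$ is not scalar, strict Cauchy--Schwarz gives $\im G_{\la_z}(\omega_1)^{-1}>\eta_1$. So $\eta_2>0$, and the limit is a critical point.

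In (ii), the critical value of \eqref{Leps} has $\varepsilon$-derivative $2\varepsilon\av{(|\la_z-\lb|^2+\varepsilon^2)^{-1}}$ and equals $\log\varepsilon^2+o(1)$ at infinity. It therefore equals $\av{\log(|\la_z-\lb|^2+\varepsilon^2)}$. Lemma~\ref{hess} and uniqueness allow $\varepsilon\downarrow0$. Multiplicativity of the Fuglede--Kadison determinant completes the proof.
\end{proof}

For instance, let $\Gamma=1$, and let $X_0$ and $B$ be normal with eigenvalues filling the same centred square uniformly. Then $z_0=0$ is a regular bulk point: take $w_j=0$ and $\eta_j=\eta$, where $\av{\eta^2(|\lb|^2+\eta^2)^{-1}}=1/2$.

\section{Examples}

The first example recovers \eqref{grela}. The second evaluates \eqref{cond} for large $N$. The third uses that evaluation to obtain eigenvalue correlations.

In the last two, $z_0$ is a regular bulk point and $z_*=z_*(N)$ is any sequence tending to $z_0$. We put $A=A_{z_*}$ and normalize the finite $N$ critical point at $z_*$ by $K_1+K_2=1$. Then \eqref{crit} holds exactly for $A$ and $B$. The symbol $\Delta$ denotes the Vandermonde determinant. The positive constants $c,C$ may change from line to line.

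\subsection{Complex Ginibre matrices}

The proof of Theorem~\ref{dual} applies equally with $\mathbf R$ replaced by $\mathbf R'=\left(\begin{smallmatrix}0&Y^\dagger\\-Y&0\end{smallmatrix}\right)\otimes1_N$, which commutes with $U$. Let $R$ and $Y$ be Ginibre with entry variance $t$. For an invertible $2k\times2k$ matrix $P$, expanding the logarithm shows that $\E\det(P^{-1}-\mathbf R)$ and $\E\det(P^{-1}-\mathbf R')$ both equal
\[
(\det P)^{-N}\big(1+tN\Tr P_{11}\Tr P_{22}-tN^2\Tr P_{12}P_{21}+O(t^2)\big).
\]
So the two weights in \eqref{duality} agree to first order in $t$. The two heat generators therefore agree on the polynomial $\mathbf A\mapsto\det\mathbf A$. They have constant coefficients and commute, so all their powers agree on it. This proves \eqref{grela}.

\subsection{Products of characteristic polynomials in the bulk}

Let $z_i=z_*+\zeta_i/\sqrt N$ and $z_i'=z_*+\xi_i/\sqrt N$, and regard $\zeta,\xi$ as diagonal $k\times k$ matrices. Put
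\[
\ell(s)=\sqrt N\,\partial L_N(z_*)s+\tfrac12\lambda s^2,\qquad
h_k(\zeta,\xi)=\frac1{\prod_{j<k}j!}\int_{U(k)}e^{\sigma\Tr\zeta v\bar\xi v^\dagger}dv .
\]
We show in Sec.~4.3 that $\sigma>0$. The Harish-Chandra--Itzykson--Zuber formula then gives
\begin{equation}\label{hciz}
h_k(\zeta,\xi)=\frac{\det(e^{\sigma\zeta_i\bar\xi_j})}{\sigma^{k(k-1)/2}\Delta(\zeta)\overline{\Delta(\xi)}}.
\end{equation}

\begin{theorem}\label{char}
Under the standing assumption, at a regular bulk point there is $c_f>0$, depending only on $z_0$ and the limits, such that for every fixed $k$
\[
\E\prod_{i=1}^k\det(z_i-X)\overline{\det(z_i'-X)}=\mathcal N_k\big(h_k(\zeta,\xi)+o(1)\big)
\]
locally uniformly in $\zeta,\xi$, where
\[
\mathcal N_k=(2\pi)^{k/2}(c_f\sqrt N)^{k^2}\exp\Big(kNL_N(z_*)+\sum_i\big(\ell(\zeta_i)+\overline{\ell(\xi_i)}\big)\Big).
\]
\end{theorem}

We prove a stronger statement. Fix $r,n\ge0$, and let $F,F'$ and $x$ be isometries of sizes $N\times r$ and $N\times n$. Then, uniformly in these isometries,
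\begin{equation}\label{condchar}
\E\Big[\prod_{i=1}^k\det(z_i-X+xx^\dagger)\overline{\det(z_i'-X+xx^\dagger)}\Bigm|UF'=F\Big]=\mathcal N_k\big(\kappa_N^kh_k(\zeta,\xi)+o(1)\big).
\end{equation}
The bounded factor $\kappa_N=\kappa_N(F,F',x)$ is defined in \eqref{kappa} below. It equals $1$ when $r=n=0$.

\begin{proof}
Let $\mathbf A$ be block diagonal, with blocks $A_{z_i}+Exx^\dagger$ followed by $(A_{z_i'}+Exx^\dagger)^\dagger$. Let $\mathbf B=\diag(1_k\otimes B,1_k\otimes B^\dagger)$. Set
\[
\cA=\binom{\mathbf A}1\diag\big(K_1[A],\bar K_1[A^\dagger]\big)^{-1/2},\qquad
\cB=\binom{\mathbf B}1\diag\big(K_2[B],\bar K_2[B^\dagger]\big)^{-1/2}.
\]
The left side of \eqref{condchar} is $e^{kNL_N(z_*)}$ times \eqref{cond}. The integrand depends only on the rank $2k$ projection $\Pi=g_1^\dagger g_1$. Let $\cA_0$ be $\cA$ with $\zeta=\xi=0$ and with $x$ removed. By \eqref{crit}, the normalized partial traces of $\cA_0\cA_0^\dagger$ and $\cB\cB^\dagger$ over $\C^N$ both equal $1_{4k}$.

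\emph{The saddle manifold.} Order the coordinates as $(\C^2\otimes\C^k)\oplus(\C^2\otimes\C^k)$, with the adjoint blocks in the second summand. Let $\nu=\det K_1$ and $\mathbf j=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Since $\Tr K_1=1$, we have $K_1-K_1^2=\nu$ and $K_1\mathbf j+\mathbf j\bar K_1=\mathbf j$. Hence
\[
\Pi_v=\begin{pmatrix}K_1\otimes1&\sqrt\nu\,\mathbf j\otimes v\\ \sqrt\nu\,\mathbf j^\dagger\otimes v^\dagger&\bar K_1\otimes1\end{pmatrix},\qquad v\in U(k),
\]
is a projection of rank $2k$. It satisfies $\cA_0^\dagger\Pi_v\cA_0=\cB^\dagger(1-\Pi_v)\cB=1$.

Consider the map $H\mapsto(\cA_0^\dagger H\cA_0,\cB^\dagger H\cB)$ on Hermitian $4k\times4k$ matrices. For an element of its limiting kernel, the diagonal blocks vanish by (R1). The off-diagonal block has the form $\mathbf j\otimes P$ by (R2). All such matrices also lie in the kernel at finite $N$. Therefore, if
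\[
\theta^2=\av{(\cA_0^\dagger\Pi\cA_0-1)^2}+\av{(\cB^\dagger(1-\Pi)\cB-1)^2},
\]
then $\Pi$ is within $C\theta$ of a matrix with diagonal blocks $K_1\otimes1$, $\bar K_1\otimes1$ and off-diagonal block $\mathbf j\otimes P$. The equation $\Pi^2=\Pi$ gives $PP^\dagger=\nu+O(\theta)$. So the distance $d$ from $\Pi$ to $\{\Pi_v\}$ is at most $C\theta$.

\emph{A global bound.} The matrix $D=D(g)$ has bounded norm, so
\[
\log|\det D|^2\le\Tr(D^\dagger D-1)-c\Tr(D^\dagger D-1)^2 .
\]
The finite rank terms change these traces by $O(1)$. The second trace is at least $cNd^2-C$. The first is $O(1)$ at $\zeta=\xi=0$, by the partial trace identities. Its term linear in $\zeta,\xi$ is linear in $\Pi$, and on the saddle manifold it equals $2\re\Lambda$, where
\[
\Lambda=\sqrt N\big(\partial L_N(z_*)\Tr\zeta+\bar\partial L_N(z_*)\Tr\bar\xi\big).
\]
Consequently, on the whole Grassmannian,
\begin{equation}\label{global}
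|e^{-\Lambda}\det D|\le C\exp(C\sqrt N\,d-cNd^2).
\end{equation}

\emph{The local integral.} Choose $g_*\in U(4)$ representing $\Pi_1$ for $k=1$. Define
\begin{equation}\label{kappa}
\kappa_N=\frac{\det D(g)}{\det(g_1\cA_0)\det(g_2\cB)}\qquad\text{at }k=1,\ \zeta=\xi=0,\ g=g_* .
\end{equation}
The matrices in the denominator are unitary, so $\kappa_N$ is a bounded determinant of fixed size.

Right multiplication of $g$ by $\diag(1,1_2\otimes v)$ carries $\Pi_1$ to $\Pi_v$. Its only effect on the integrand is to replace $\bar\xi$ by $v\bar\xi v^\dagger$. Near $\Pi_1$ we use
\[
g=\exp\begin{pmatrix}0&Z\\-Z^\dagger&0\end{pmatrix}(g_*\otimes1_k),\qquad Z=\sum_{\alpha=1}^{k^2}Z_\alpha\otimes e_\alpha,
\]
where $(e_\alpha)$ is an orthonormal basis of the Hermitian $k\times k$ matrices and $Z_\alpha\in M_2(\C)$. The saddle manifold is tangent to one fixed real direction in each $Z_\alpha$, which leaves seven normal directions. The finite rank terms contribute the factor $\kappa_N^k+O(\|Z\|+N^{-1/2})$.

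The logarithm of the remaining integrand is stationary at $Z=\zeta=\xi=0$. Indeed, unitarity and the partial trace identities give its differential as
\[
N\Tr(dg_1\,g_1^\dagger)+N\Tr(dg_2\,g_2^\dagger)-N\Tr(dg\,g^\dagger)=0 .
\]
Its quadratic part in $(Z,\zeta,v\bar\xi v^\dagger)$ consists of single traces over $\C^k$. In the basis $(e_\alpha)$ it is therefore a sum of $k^2$ copies of the form for $k=1$. By \eqref{global}, its real part is negative definite in the normal directions, and dominated convergence applies after scaling them by $N^{-1/2}$. Integration over them gives a nonzero constant to the power $k^2$, times
\[
N^{-7k^2/2}\exp\big(\Lambda+\tfrac12\lambda_1\Tr\zeta^2+\tfrac12\lambda_2\Tr\bar\xi^2+\sigma_1\Tr\zeta v\bar\xi v^\dagger\big).
\]
The constants $\lambda_1,\lambda_2,\sigma_1$ do not depend on $k$.

Laplace's method applied to the definition of $d_{N-r,2k}$ shows that $d_{N-r,2k}\,dg$ is asymptotically $(N/\pi)^{4k^2}$ times the volume of the metric $\Tr dZ\,dZ^\dagger$. The saddle manifold has volume $\text{const}^{k^2}(2\pi)^{k(k+1)/2}/\prod_{j<k}j!$. This proves \eqref{condchar} up to a phase independent of $\zeta,\xi,F,F',x$, and up to the values of $\lambda_1,\lambda_2,\sigma_1$. The phase tends to $1$ by positivity at $r=n=0$, $\zeta=\xi=0$.

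Finally, compute $\E|\det(z_*+\zeta/\sqrt N-X)|^2$ twice, with base points $z_*$ and $z_*+\zeta/\sqrt N$. The constant $c_f$ is the same in both calculations. Taylor expansion of $L_N$ then gives $\lambda_1=\lambda$, $\lambda_2=\bar\lambda$ and $\sigma_1=\sigma$.
\end{proof}

\subsection{Eigenvalue correlations in the bulk}

\begin{theorem}\label{eig}
Under the standing assumption, let $z_0$ be a regular bulk point and let $z_*\to z_0$. Then $\sigma>0$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\sqrt{N\sigma}\,(X-z_*)$. For every $n$ and every continuous compactly supported $f:\C^n\to\C$,
\[
\E\sum_{i_1,\dots,i_n\ \mathrm{distinct}}f(\mu_{i_1},\dots,\mu_{i_n})\longrightarrow
\int_{\C^n}f(\zeta)\det\Big(\frac1\pi e^{\zeta_i\bar\zeta_j-|\zeta_i|^2/2-|\zeta_j|^2/2}\Big)_{i,j=1}^n d^{2n}\zeta .
\]
\end{theorem}

The proof occupies the rest of this subsection. We keep $z_i=z_*+\zeta_i/\sqrt N$ with $\zeta$ bounded.

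\paragraph{Step 1: an exact formula.}
Eigenvalues depend continuously on $B$. We may therefore give $B$ a smooth density on a ball that shrinks so fast that the expectation in the theorem changes by $o(1)$. Every sequence chosen from these balls has the same limit, so the estimates below are uniform over them. We suppress the outer average over $B$.

Now $X$ has a continuous compactly supported density. The partial Schur decomposition \cite[Cor.~4.2]{MO} gives its $n$-point function as
\begin{equation}\label{schur}
\rho_n(z)=\frac{|\Delta(z)|^2}{\pi^n}\int dT\int dx\,\delta(x^\dagger x-1)\,p_x(xT)\,\E\Big[\prod_i|\det(z_i-X')|^2\Bigm|Xx=xT\Big].
\end{equation}
Here $x\in\C^{N\times n}$, $p_x$ is the density of $Xx$, and $X'$ is the compression of $X$ to the orthogonal complement of $x$. The matrix $T$ is upper triangular with diagonal $(z_i)$, and $dT$ is Lebesgue measure on its strictly upper part $T_+$. Delta functions of Hermitian matrices refer to $\prod dH_{ii}\prod_{i<j}d^2H_{ij}$. Only $\|T\|\le C$ contributes. On the conditioning event,
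\[
\det(z_i-X+xx^\dagger)=\det(z_i-X')\prod_j(1+z_i-z_j).
\]

Put $x'=U^\dagger x$ and $y=E(xT-X_0x)$. The condition $Xx=xT$ becomes $U(Bx',x')=(y,x)$. Define linear maps and transposed Gram matrices by
\[
\cX_Tx=(y,x),\quad\cX'x'=(Bx',x'),\quad Q=\big((y,x)^\dagger(y,x)\big)^{\mathsf T},\quad Q'=\big((Bx',x')^\dagger(Bx',x')\big)^{\mathsf T}.
\]
Write $Q_{xx}=(x^\dagger x)^{\mathsf T}$. Let $F,F'$ be the frames obtained from $(y,x)$ and $(Bx',x')$ by Gram--Schmidt, starting with $x$ and $x'$.

The map $y\mapsto y^\dagger y$ sends Lebesgue measure on $\C^{M\times n}$ to $v_M(\det H)^{M-n}dH$, where
\[
v_M=\prod_{j=1}^n\frac{\pi^{M-j+1}}{(M-j)!}.
\]
Given $x'$, the part of $UBx'$ orthogonal to $x$ is uniformly rotated in dimension $N-n$, and its Gram determinant is $\det Q'$. Therefore
\begin{gather}
\rho_n(z)=\frac{|\Delta(z)|^2}{\pi^n\prod_{i,j}|1+z_i-z_j|^2}\int dT\int d\mathfrak m_T\;\E\Big[\prod_i|\det(z_i-X+xx^\dagger)|^2\Bigm|UF'=F\Big],\label{KR}\\
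d\mathfrak m_T=\frac{|\det E|^{2n}}{v_Nv_{N-n}}\,\frac{\delta(Q_{xx}-1)\,\delta(Q-Q')}{(\det Q)^{N-2n}}\,dx\,dx'.\notag
\end{gather}

The product of delta functions is interpreted as follows. The set $\det Q=0$ is null in $(x,T)$, because $\det Q$ is real analytic and, by \eqref{crit}, is not identically zero for large $N$. Insert a continuous cutoff that vanishes near this set. Keep $x^\dagger x=x'^\dagger x'=1$, and replace the rest of $\delta(Q-Q')$ by an approximate identity. This averages a continuous integrand over nearby $y$ with the same frame $F$. Take a weak limit as the width tends to zero, and remove the cutoff by monotone convergence. We use only the law of $Q$ and of finitely many quadratic forms under $\mathfrak m_T$. That law is determined by the absolutely convergent Fourier integrals of the next step.

\paragraph{Step 2: Gaussian weights.}
For positive definite $2n\times2n$ matrices $K,K'$, let $\mathbb P$ be the Gaussian law of $(x,x')$ proportional to $e^{-N\Tr KQ-N\Tr K'Q'}$. Define
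\begin{align*}
S={}&N^{-1}\log\det(\cX_T^\dagger K\cX_T)+N^{-1}\log\det(\cX'^\dagger K'\cX')+\log\det Q\\
&-\Tr(K+K')Q+2n-n\av{\log K_1[A]}-n\av{\log K_2[B]}.
\end{align*}
Let $\delta_e$ be the delta function for the Euclidean norm $\Tr H^2$. On $j\times j$ matrices, $\delta=2^{j(j-1)/2}\delta_e$. Stirling's formula gives $(\pi e/N)^{2Nn}/(v_Nv_{N-n})\sim2^n(\pi/N)^{2n^2}$. Thus, for any choice of $K,K'$,
\begin{gather}
d\mathfrak m_T=\mathcal C_N\,e^{-NS}(\det Q)^{2n}\,\delta_e\big(\sqrt N(Q_{xx}-1)\big)\,\delta_e\big(\sqrt N(Q-Q')\big)\,d\mathbb P,\label{tilt}\\
\mathcal C_N\sim2^{-n/2}\big(2^{5/2}\pi^2\sqrt N\big)^{n^2}e^{-nNL_N(z_*)}.\notag
\end{gather}

Let $H_0,H$ be Hermitian Fourier variables for the two delta functions, and put $t^2=\Tr H_0^2+\Tr H^2$. The corresponding quadratic form has operator
\[
O=(H_0+\cX_T^\dagger H\cX_T)\oplus(-\cX'^\dagger H\cX').
\]
We claim that $\av{O^2}\ge ct^2$ for large $N$, uniformly in bounded $T_+$. Otherwise compactness gives $O=0$ in the limit with $t=1$. Split $H$ into $2\times2$ blocks $H_{ij}$, $1\le i,j\le n$. Then $H_{ij}[\lb]=0$. The $(i,j)$ block of the first summand is $(H_0)_{ij}+H_{ij}[\la]$, plus terms containing the other $H_{i'j'}$ with $i'\ge i$ and $j'\ge j$. Downward induction and \eqref{R1} give $H=0$ and $H_0=0$, a contradiction.

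Since $\|O\|\le Ct$, at least $cN$ singular values of $O$ exceed $ct$. Put $M=1+\|K\|+\|K'\|$. The covariance of $\mathbb P$ is at least $c/(NM)$. Hence the characteristic function of $\sqrt N(Q_{xx},Q-Q')$ is bounded in modulus by
\begin{equation}\label{fourier}
\big(1+ct^2/(NM^2)\big)^{-cN}.
\end{equation}
In particular, the two delta functions in \eqref{tilt} have $\mathbb P$-expectation at most $CM^{5n^2}$.

\paragraph{Step 3: localization.}
On the slice $Q_{xx}=1$, put $\varrho=\|Q-1\|+\|T_+\|$. Let $\Lambda=2\sqrt N\re\big(\partial L_N(z_*)\sum_i\zeta_i\big)$. We prove that
\begin{equation}\label{tail}
\mathfrak m_T\big(\|Q-1\|\ge s/\sqrt N\big)\le C\,\mathcal C_Ne^{-\Lambda}\,e^{-c(s^2+N\|T_+\|^2)}\qquad(s\ge0).
\end{equation}

\emph{Small $\varrho$.} Use the $2\times2$ blocks associated with the pairs $(y_j,x_j)$. Factor $Q=GG^\dagger$ with $G=(1+\gamma)e^{u/2}$, where $u$ is Hermitian and block diagonal and $\gamma$ is strictly block lower triangular. Choose
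\begin{equation}\label{choice}
K=G^{-\dagger}(K_1\otimes1)G^{-1},\qquad K'=G^{-\dagger}(K_2\otimes1)G^{-1}.
\end{equation}
Then $K+K'=Q^{-1}$.

First let $\zeta=0$. Invariance under phases of the columns excludes terms of $S$ that are linear in $(\gamma,T_+)$, whatever the value of $u$. By \eqref{uexp}, there is no term linear in $u$, and the quadratic term in $u$ is positive unless all blocks of $u$ are scalar.

For $u=0$, each of the two determinants in $S$ has, after normalization, the form $\det\big((V+\dot V)^\dagger(V+\dot V)\big)$. Here $V$ consists of $n$ copies of the isometry in Lemma~\ref{hess}, and $V^\dagger\dot V$ is strictly block triangular. Its contribution to $S$ is therefore $\av{\dot V^\dagger(1-VV^\dagger)\dot V}+O(\varrho^3)$. In the notation \eqref{pu}, both quadratic terms vanish in the limit only if
\[
p_{\gamma_{ji}}(\lb)=0,\qquad p_{\gamma_{ji}}(\la)=T_{ij}\lE\qquad(i<j).
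\]
By (R2), this forces $T_+=0$ and every $\gamma_{ji}$ to be scalar. On the tangent space of the slice, the $(2,2)$ entries of all blocks of $u$ and $\gamma$ vanish. So the Hessian of $S$ is positive definite there. Restoring $\zeta$, we find $\varrho_0>0$ such that the choice \eqref{choice} gives
\begin{equation}\label{near}
NS\ge\Lambda+cN\varrho^2-C\qquad(\varrho\le\varrho_0).
\end{equation}

\emph{Large $\varrho$.} For any $Q>0$ let $S^*(Q,T)=\sup_{K,K'}S$. Let $\Phi_T(\Sigma)$ and $\Phi'(\Sigma)$ be the normalized partial traces of $\cX_T\Sigma\cX_T^\dagger$ and $\cX'\Sigma\cX'^\dagger$ over $\C^N$. Lagrange duality, with strict feasibility for small $\Sigma>0$, gives
\[
S^*(Q,T)=\log\det Q-\max_{\Phi_T(\Sigma)\le Q}\av{\log\Sigma}-\max_{\Phi'(\Sigma)\le Q}\av{\log\Sigma}-n\av{\log K_1[A]}-n\av{\log K_2[B]}.
\]
The geodesics of the positive cone are the geometric means $P\#_\theta P'=P^{1/2}(P^{-1/2}P'P^{-1/2})^\theta P^{1/2}$. They are monotone in both arguments, and $\log\det$ is affine along them. Ando's inequality \cite{Ando} states that $\Phi(P\#_\theta P')\le\Phi(P)\#_\theta\Phi(P')$ for positive linear maps $\Phi$. It follows that $S^*$ is geodesically convex in $Q$.

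The function $S^*$ is also invariant under the gauge transformations $(x,x',T)\mapsto(xh,x'h,h^{-1}Th)$, with $h$ invertible and upper triangular. These act on $Q$ by congruence.

By \eqref{near}, there is $\varepsilon>0$ such that $S^*\ge2\varepsilon$ when $\varrho=\varrho_0$ and $N$ is large. Testing with multiples of $K_1[A]^{-1}$ and $K_2[B]^{-1}$ shows that $S^*(1,T)\le\varepsilon$ when $\|T_+\|\le\varrho_1$, for some $\varrho_1<\varrho_0$. A fixed $h=\diag(1,t,t^2,\dots)$ with small $t$ brings every $T$ with $\|T\|\le C$ into this range. So there is a fixed $Q^\sharp>0$, which this $h$ carries to $1$, such that $S^*(Q^\sharp,T)\le\varepsilon$ for all such $T$.

Let $(Q,T)$ lie on the slice, with $\varrho\ge\varrho_0$ and $Q\le C$. The latter bound holds on the support of $\mathfrak m_T$. Put $Q_\theta=Q^\sharp\#_\theta Q$. Move $(Q_\theta,T)$ to the slice by the unique gauge transformation with positive diagonal. The resulting path is continuous, starts in $\varrho\le\varrho_1$ and ends at $(Q,T)$. It meets $\varrho=\varrho_0$ at some $\theta_1\in(0,1]$. Convexity gives $S^*(Q,T)\ge\varepsilon+\varepsilon/\theta_1$.

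Monotonicity gives $cQ\le Q_\theta\le C$, and hence $c\le(Q_\theta)_{xx}\le C$. The gauge transformations just used, and their inverses, are therefore bounded. So $Q_{\theta_1}$ is at bounded geodesic distance from $Q^\sharp$, which means $\theta_1\operatorname{dist}(Q^\sharp,Q)\le C$. We conclude that
\begin{equation}\label{far}
S^*(Q,T)\ge c(1+\|\log Q\|)\qquad(\varrho\ge\varrho_0).
\end{equation}

\emph{Summation.} Fix $T$. Cover the region $\varrho\le\varrho_0$ by a grid of cells of size $N^{-1/2}$ in $Q$. In each cell use \eqref{choice} at a point $Q_0$ of that cell and region. Since $K+K'=Q_0^{-1}$, the function $NS$ is stationary at $Q_0$ and varies by $O(1)$ over the cell. Now \eqref{tilt}, \eqref{fourier} and \eqref{near} bound this region by the right side of \eqref{tail}.

Cover the rest by cells $(1-N^{-1})Q_0<Q<(1+N^{-1})Q_0$. At most $(Ne^j)^C$ cells are needed for $\|\log Q_0\|\le j$. In each, choose $K,K'$ within $1/N$ of the supremum at $Q_0$. Optimizing their scales gives $\Tr KQ_0=\Tr K'Q_0=n$, so $M\le C\|Q_0^{-1}\|$. By \eqref{far}, these cells contribute $O(\mathcal C_Ne^{-cN})$ in total. Since $\Lambda=O(\sqrt N)$ and $\varrho$ is bounded, \eqref{tail} follows.

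\paragraph{Step 4: the limit of $\mathfrak m_T$.}
Fix $\tau$ and let $T=z_*+\tau/\sqrt N$. Use $K=K_1\otimes1$ and $K'=K_2\otimes1$ in \eqref{tilt}. The characteristic functions under $\mathbb P$ are reciprocal determinants. Expand their logarithms to second order and use \eqref{crit}. This shows that $q=\sqrt N(Q-1)$ and $q'=\sqrt N(Q'-1)$ converge to independent Gaussian matrices, with means real-linear in $\tau$. Jointly with this,
\begin{equation}\label{forms}
x^\dagger Px-\av{PK_1[A]^{-1}}1_n\to0,\qquad x'^\dagger Px'-\av{PK_2[B]^{-1}}1_n\to0
\end{equation}
for any finite family of bounded deterministic matrices $P$.

Adding fixed Fourier variables for these quantities changes $O$ by a bounded operator, so \eqref{fourier} still holds for large $t$. Dominated convergence and L\'evy's theorem show that weak convergence, including \eqref{forms}, persists after the two delta functions are inserted.

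The weight $e^{\Lambda-NS}(\det Q)^{2n}$ converges locally uniformly to $e^{\Tr q^2/2}$ times the exponential of a quadratic form in $\tau$. Estimate \eqref{tail} gives uniform integrability. As in Sec.~4.2, all quadratic terms are single traces over $\C^n$. The limit therefore factorizes, in an orthonormal basis of Hermitian matrices, into $n^2$ copies of the integral for $n=1$. Each factor is a positive Gaussian integral, finite by \eqref{tail}. We obtain
\begin{equation}\label{mass}
\mathfrak m_T(1)\sim2^{-n/2}(c_b\sqrt N)^{n^2}e^{-nNL_N(z_*)-\Lambda}\exp\big(-\sigma'\Tr\tau\tau^\dagger-\re(\lambda'\Tr\tau^2)\big).
\end{equation}
The constants $c_b>0$, $\sigma'$ and $\lambda'$ depend only on $z_0$ and the limits. Estimate \eqref{tail} with $n=2$ shows that $\sigma'>0$.

\paragraph{Step 5: the finite rank factor does not vanish.}
The factor $\kappa_N$ is a determinant whose $n\times n$ blocks are quadratic forms in the columns of $F$ and $x$, or in those of $F'$. By \eqref{forms} and $Q\to1$, every block tends to a scalar. So $\kappa_N\to\kappa^n$ in probability under the normalized measure $\mathfrak m_T$.

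The number $\kappa$ is \eqref{kappa} evaluated on the $L^2$ space of the limiting algebra, with
\[
x=K_1[\la]^{-1/2},\quad x'=K_2[\lb]^{-1/2},\quad F=(\la x,x),\quad F'=(\lb x',x').
\]
These frames are orthonormal by \eqref{crit}. In this setting $D(g_*)$ is a finite rank perturbation of a unitary operator. To prove $\kappa\ne0$, it suffices to show that it is injective.

Let $\tilde\la\chi=\la\chi+(x,\chi)\lE x$. A null vector of $D(g_*)$ gives vectors
\[
\phi=(\tilde\la\chi_1,\chi_1,\tilde\la^\dagger\chi_2,\chi_2),\qquad\psi=(\lb\chi_1',\chi_1',\lb^\dagger\chi_2',\chi_2')
\]
with $g_1\phi=g_1FF'^\dagger\psi$ and $g_2\psi=g_2F'F^\dagger\phi$. Thus $F^\dagger\phi=F'^\dagger\psi$. The parts orthogonal to the frames satisfy $\Pi_1\phi_\perp=0$ and $\Pi_1\psi_\perp=\psi_\perp$.

Put $J=\left(\begin{smallmatrix}0&\mathbf j\\\mathbf j^\dagger&0\end{smallmatrix}\right)$. The form of $\phi$ and $\psi$ gives $(\phi,J\phi)=(\psi,J\psi)=0$. Hence $(\phi_\perp,J\phi_\perp)=(\psi_\perp,J\psi_\perp)$. The anticommutator of $J$ and $\Pi_1-\frac12$ is $2\sqrt\nu$, so this equality reads $-\|\phi_\perp\|^2=\|\psi_\perp\|^2$. Both vectors vanish. Therefore $\phi$ and $\psi$ lie in the spans of their frames and have the same coordinates.

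Write $\chi_1=(c_1\la+c_2)x$ and $\tilde\la\chi_1=(d_1\la+d_2)x$. The elements $x$ and $x'$ are invertible. So $p(s)=c_1s^2+(c_2-d_1)s-d_2$ satisfies $p(\lb)=0$ and $p(\la)=-c_2\lE$. By (R2), $c_1=c_2=0$.

With the same notation for $\chi_2$, we get $\lb^\dagger(c_1\lb+c_2)-d_1\lb-d_2=0$, while the corresponding expression in $\la$ is scalar. By \eqref{R1}, all coefficients vanish. Hence $\kappa\ne0$.

\paragraph{Step 6: the constant.}
Insert \eqref{condchar}, with $k=n$ and $r=2n$, and \eqref{mass} into \eqref{KR}. By \eqref{tail} we may integrate over $T_+$, which produces $(\pi/(N\sigma'))^{n(n-1)/2}$. Locally uniformly in $\zeta$,
\[
\frac{\rho_n(z)}{N^n}\longrightarrow\frac{(\sqrt\pi\,c_fc_b\kappa)^{n^2}}{\pi^n\,\sigma'^{\,n(n-1)/2}}\,|\Delta(\zeta)|^2h_n(\zeta,\zeta)\prod_ie^{\re((\lambda-\lambda')\zeta_i^2)-\sigma'|\zeta_i|^2}.
\]
For $n=1$, moving the base point to $z_*+\zeta/\sqrt N$ shows that this nonzero limit does not depend on $\zeta$. Hence $\lambda'=\lambda$ and $\sigma=\sigma'>0$.

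By \eqref{hciz}, the limiting $n$-point function of the $\mu_i$ is $\beta^{n^2}$ times the determinant in the theorem, where $\beta=\sqrt\pi\,c_fc_b\kappa/\sigma\ne0$. The case $n=1$ shows that $\beta>0$.

For real $\varphi\in C_c(\C)$, the limiting variance of $\sum_i\varphi(\mu_i)$ is non-negative:
\[
\frac\beta\pi\int\varphi^2+\frac{\beta^4-\beta^2}{\pi^2}\Big(\int\varphi\Big)^2-\frac{\beta^4}{\pi^2}\iint\varphi(\zeta)\varphi(\xi)e^{-|\zeta-\xi|^2}\,d^2\zeta\,d^2\xi\ \ge\ 0 .
\]
Replace $\varphi$ by $\varphi(\cdot/t)$ and let $t\to\infty$. If $\int\varphi\ne0$, the term of order $t^4$ gives $\beta\ge1$. If $\int\varphi=0$ and $\varphi\neq0$, the term of order $t^2$ gives $\beta\ge\beta^4$. Hence $\beta=1$, and Theorem~\ref{eig} is proved. \qed

\section{Conclusions}

The duality with an external source holds for all noise with finite moments that is invariant under unitary conjugation. Among laws determined by their moments, no larger class admits a formula of the form \eqref{duality} for all $k$.

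Its conditional version gives both the asymptotics of characteristic polynomials and Ginibre eigenvalue statistics for bounded, $*$-convergent models $X_0+\Gamma UBU^\dagger$ with $\Gamma^{-1}$ bounded, at every regular bulk point. The proof needs neither a Gaussian component nor a local law.

We have not treated spectral edges, ratios of characteristic polynomials, or the orthogonal and symplectic groups. We also do not claim that regular bulk points carry the whole Brown measure.

\begin{thebibliography}{99}
\bibitem{Grela} J. Grela, Diffusion method in Random Matrix Theory, arXiv:1506.05927.
\bibitem{AV} G. Akemann, G. Vernizzi, Characteristic polynomials of complex random matrix models, Nucl. Phys. B 660 (2003) 532.
\bibitem{LZ} D.-Z. Liu, L. Zhang, Phase transition of eigenvalues in deformed Ginibre ensembles, arXiv:2204.13171.
\bibitem{FK} Y. V. Fyodorov, B. A. Khoruzhenko, On absolute moments of characteristic polynomials of a certain class of complex random matrices, Commun. Math. Phys. 273 (2007) 561.
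\bibitem{SS} A. Serebryakov, N. Simm, Schur function expansion in non-Hermitian ensembles and averages of characteristic polynomials, arXiv:2310.20686.
\bibitem{KKG} V. Kaymak, M. Kieburg, T. Guhr, Supersymmetry method for chiral random matrix theory with arbitrary rotation invariant weights, arXiv:1402.3458.
\bibitem{For} P. J. Forrester, Dualities in random matrix theory, arXiv:2501.07144.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava, Finite free convolutions of polynomials, Probab. Theory Relat. Fields 182 (2022) 807.
\bibitem{BSS} S. T. Belinschi, P. \'Sniady, R. Speicher, Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method, Linear Algebra Appl. 537 (2018) 48.
\bibitem{BP} P. Bousseyroux, M. Potters, Spectral boundaries of deterministic matrices deformed by rotationally invariant random non-Hermitian ensembles, arXiv:2602.16878; see also arXiv:2609.03618.
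\bibitem{BES} Z. Bao, L. Erd\H os, K. Schnelli, Local single ring theorem on optimal scale, arXiv:1612.05920.
\bibitem{HZ} C.-W. Ho, P. Zhong, Deformed single ring theorems, arXiv:2210.11147.
\bibitem{MO} A. Maltsev, M. Osman, Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, arXiv:2310.11429.
\bibitem{Zir} M. R. Zirnbauer, Supersymmetry for systems with unitary disorder: circular ensembles, J. Phys. A 29 (1996) 7113.
\bibitem{SVY} S. Sra, N. K. Vishnoi, O. Y\i ld\i z, On geodesically convex formulations for the Brascamp--Lieb constant, APPROX/RANDOM 2018.
\bibitem{Howe} R. Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, Israel Math. Conf. Proc. 8 (1995) 1.
\bibitem{BMS} S. T. Belinschi, T. Mai, R. Speicher, Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem, J. Reine Angew. Math. 732 (2017) 21.
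\bibitem{Ando} T. Ando, Concavity of certain maps on positive definite matrices and applications to Hadamard products, Linear Algebra Appl. 26 (1979) 203.
\end{thebibliography}

\end{document}
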